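# Generic continuity of star lower semicontinuous maps with applications in conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a map into a Banach space ordered by a closed convex cone $K$, we study how much continuity follows from the lower semicontinuity of all its positive scalarizations. For normal cones we obtain a dichotomy. If every weakly null sequence in $K$ is norm null, then every such map on a metric space is of the first Baire class, and every such map on a Čech-complete space is norm continuous at the points of a dense $G_\delta$ set. This extends theorems of Srivatsa and Namioka, which correspond to $K=\{0\}$. For every other normal cone, each infinite dimensional Banach space carries such a map that is affine on a compact convex domain and is $K$-lower semicontinuous at no point of that domain. We also determine the metrizable compact convex domains on which cone-convexity yields the first Baire class for all normal cones, provided that the domain is a simplex or its space of continuous affine functions contains no copy of $l^1$.

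**Key words:** Conic programming, $K$-lower semicontinuity, star lower semicontinuity, positive Schur property, first Baire class.

**AMS(MOS) Subject Classifications.** Primary, 90C48; 46B40 Secondary, 49J45; 54C08; 52A07

## 1 Introduction

Duality and optimality results for the conic programming problem

$$\begin{aligned}&\text{Minimize}&&f(x),\\&\text{s. t.}&&x\in C,\quad g(x)\in-K,\end{aligned}\tag{1.1}$$

usually require some lower semicontinuity of the $K$-convex map $g$. Two notions are in common use. The first is the $K$-lower semicontinuity of Penot and Théra [14] (see also [6]). The second, star $K$-lower semicontinuity, asks only that $\lambda g$ be lower semicontinuous for each functional $\lambda$ that is nonnegative on $K$. Relations among these and similar notions are discussed in [3, 9, 10]. The first notion is the equi-lower semicontinuity (cf. [15]) of the functions $\lambda g$ with $\|\lambda\|\le1$.

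In their study of constraint qualifications for (1.1), Li, Ng and Pong proved that the first notion implies the second when $\operatorname{dom}g$ is closed [12, Proposition 6.1]. They showed in [12, Example 6.2] that the converse fails. There $K=\{0\}$, and $g$ is the identity from the unit ball of $L^2[0,1]$, under the $L^1$-norm, into $L^2[0,1]$. That map is still continuous at every point of the unit sphere, which is a dense $G_\delta$ subset of its domain. This is unavoidable for $K=\{0\}$. By Namioka's theorem [13], a weakly continuous map on a Čech-complete space is norm continuous at the points of a dense $G_\delta$ set. By Srivatsa's theorem [16], a weakly continuous map on a metric space is of the first Baire class.

We ask how far this example can be strengthened: can the converse fail at *every* point of the domain? The theorems just quoted do not apply to a general cone, because the functions $\lambda g$ need not be continuous. Generic results for semicontinuous data, such as that of Debs [7], use a countability assumption. In our setting they give upper estimates on $g$, whereas a lower estimate is wanted.

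The answer is given by the positive Schur property of $K$. In section 3 we extend the theorems of Namioka and Srivatsa to all cones with this property, without assuming convexity or separability. In section 4 we show that every other cone admits a star lower semicontinuous map that is nowhere $K$-lower semicontinuous. When $K$ is normal, this map can be taken affine on a compact convex set. For instance, among the positive cones of $L^p[0,1]$, $1\le p\le\infty$, failure at every point is possible exactly when $p>1$.

In section 5 we fix a metrizable compact convex domain $D$ and let the cone vary. We show that $K$-convexity can replace the positive Schur property when $D$ is separable for the gauge of $D-D$. This separability is also necessary if $D$ is a simplex or its space of continuous affine functions contains no copy of $l^1$. Finally, we return to (1.1) in section 6.

## 2 Notations and preliminary results

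All vector spaces are real, and all topological spaces are Hausdorff. Throughout, $Z$ is a Banach space and $K\subseteq Z$ is a closed convex cone. We write $z\le_Kz'$ if $z'-z\in K$, and set

$$K^\oplus:=\{\lambda\in Z^*:\langle\lambda,k\rangle\ge0\text{ for each }k\in K\},\qquad M:=\{\lambda\in K^\oplus:\|\lambda\|\le1\}.$$

The set $M$ is $w^*$-compact. Define

$$p(z):=d(z,-K)=\max_{\lambda\in M}\langle\lambda,z\rangle,\qquad |z|_K:=\max\{p(z),p(-z)\}.\tag{2.1}$$

Then $p$ is sublinear and increasing for $\le_K$, and $|\cdot|_K$ is a seminorm with $0\le p\le|\cdot|_K\le\|\cdot\|$. Diameters for this seminorm are denoted by $\operatorname{diam}_K$.

The cone $K$ is *normal* if $|\cdot|_K$ is equivalent to the norm. This is equivalent to $K^\oplus-K^\oplus=Z^*$ and agrees with the usual definition. The set of convex combinations of points of $A$ with rational coefficients is denoted by $\operatorname{co}_{\mathbb Q}A$.

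**Definition 2.1.** *Let $T$ be a topological space. A map $g:T\to Z$ is said to be*

(i) *star lower semicontinuous if $\langle\lambda,g(\cdot)\rangle$ is lower semicontinuous for each $\lambda\in K^\oplus$;*

(ii) *$K$-lower semicontinuous at $t\in T$ if $p(g(t)-g(s))\to0$ as $s\to t$;*

(iii) *$K$-continuous at $t\in T$ if $|g(t)-g(s)|_K\to0$ as $s\to t$;*

(iv) *$K$-Baire one if there are continuous maps $g_n:T\to Z$ with $|g_n(t)-g(t)|_K\to0$ for each $t\in T$.*

For a normal cone, (iii) is norm continuity and (iv) describes the usual first Baire class. If $g$ is star lower semicontinuous, then by (2.1),

$$p(g(\cdot)-c)\ \text{ is lower semicontinuous for each }c\in Z.\tag{2.2}$$

A map $g$ on a convex set is *$K$-convex* if $g((1-u)x+uy)\le_K(1-u)g(x)+ug(y)$ for all $x,y$ in that set and $u\in[0,1]$.

We use two classical facts about a Baire space. A real-valued lower semicontinuous function on it is continuous at the points of a dense $G_\delta$ set. Likewise, a $K$-Baire one map on it is $K$-continuous at the points of a dense $G_\delta$ set.

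A space is *Čech-complete* if it is a $G_\delta$ subset of a compact space. Such spaces are Baire, and they include all complete metric spaces. A family of sets is *discrete* if each point has a neighborhood meeting at most one member. It is *$\sigma$-discrete* if it is a countable union of discrete families. Every metric space has a $\sigma$-discrete base.

The following criterion is standard; we include a proof for the seminormed setting.

**Lemma 2.1.** *Let $T$ be a metric space and $g:T\to Z$. Suppose that, for each $\epsilon>0$, $T$ is covered by a $\sigma$-discrete family of closed sets $A$ with $\operatorname{diam}_Kg(A)\le\epsilon$. Then $g$ is $K$-Baire one.*

*Proof.* Take $\epsilon=2^{-j}$, and let $A_m$ be the union of the $m$-th discrete family. Then $A_m$ is closed and carries a locally constant map $u_m$ with $|u_m-g|_K\le2^{-j}$. Define $h^j:=u_m$ on $A_m\setminus\bigcup_{i<m}A_i$. For each $n$, the sets

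$$\Big\{t\in A_m:d\Big(t,\bigcup_{i<m}A_i\Big)\ge\frac1n\Big\},\qquad m\le n,$$

are closed and disjoint. By Dugundji's theorem [8], the restriction of $h^j$ to their union has a continuous extension $h^j_n:T\to Z$. For each $t$ we have $h^j_n(t)=h^j(t)$ for all large $n$.

Put $R_j(z):=z/\max\{1,2^{j-1}|z|_K\}$ and

$$g_n:=h^1_n+\sum_{j=1}^nR_j(h^{j+1}_n-h^j_n).$$

Fix $t$ and $J$. Since $|h^{j+1}-h^j|_K\le2^{1-j}$, the terms with $j<J$ telescope at $t$ for large $n$. Hence $|g_n(t)-h^J(t)|_K\le2^{2-J}$ for large $n$, and the result follows. $\square$

## 3 The Positive Schur Property

For normal cones, the next property says that weakly null sequences in $K$ are norm null. In that form it is well known for Banach lattices [18] and has also been considered for cones (cf. [4]).

**Definition 3.1.** *The cone $K$ is said to have the positive Schur property (the PSP) if $|k_n|_K\to0$ whenever $\{k_n\}\subseteq K$ and $\langle\lambda,k_n\rangle\to0$ for each $\lambda\in K^\oplus$.*

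**Remark 3.1.** (i) The PSP holds if $K$ is a subspace or $Z$ is finite dimensional. It also holds if some $\lambda_0\in Z^*$ satisfies $\|k\|\le\langle\lambda_0,k\rangle$ on $K$. This covers the positive cones of $L^1$-spaces, the cone of positive trace class operators, and the second order cone $\{(r,y):\|y\|\le r\}$ over any Banach space.

(ii) The PSP fails for the positive cones of $c_0$, $C[0,1]$, $l^p$ and $L^p[0,1]$, $1<p\le\infty$. In these spaces, normalized positive sequences with disjoint supports are weakly null.

**Lemma 3.1.** *Suppose that $K$ has the PSP. If $p(w_n)\to0$ and $\liminf_n\langle\lambda,w_n\rangle\ge0$ for each $\lambda\in K^\oplus$, then $|w_n|_K\to0$.*

*Proof.* Choose $k_n\in K$ with $\|w_n+k_n\|\to0$. For $\lambda\in K^\oplus$ we have $\langle\lambda,k_n\rangle\ge0$ and $\limsup_n\langle\lambda,k_n\rangle\le0$. Thus $|k_n|_K\to0$, and so $|w_n|_K\to0$. $\square$

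The following convergence criterion is our main tool. Its test vectors $c$ come from the sequence itself, which is why $Z$ need not be separable.

**Lemma 3.2.** *Suppose that $K$ has the PSP and let $\{z_n\}\subseteq Z$. Assume that for each infinite set $N\subseteq\mathbb N$ there is $z^N\in Z$ such that*

$$\langle\lambda,z^N\rangle\le\limsup_{n\in N}\langle\lambda,z_n\rangle\quad\text{for each }\lambda\in K^\oplus\tag{3.1}$$

*and*

$$\limsup_{n\to\infty}p(z_n-c)\le p(z^N-c)\quad\text{for each }c\in\operatorname{co}_{\mathbb Q}\{z_n:n\in\mathbb N\}.\tag{3.2}$$

*Then $\{z_n\}$ is a Cauchy sequence for $|\cdot|_K$.*

*Proof.* The point $z^N$ lies in the closure of $\operatorname{co}\{z_n:n\in N\}-K$. Otherwise a separating functional would belong to $K^\oplus$ and violate (3.1). Hence, by (3.2), for each infinite $N$ and each $\delta>0$,

$$\text{there is }c\in\operatorname{co}_{\mathbb Q}\{z_n:n\in N\}\ \text{ with }\ \limsup_{n\to\infty}p(z_n-c)<\delta.\tag{3.3}$$

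Fix $\lambda\in M$ and let $\ell:=\liminf_n\langle\lambda,z_n\rangle$. Choose $N$ along which $\langle\lambda,z_n\rangle\to\ell$. By (3.1), $\ell>-\infty$. Each $c$ as in (3.3) satisfies

$$\limsup_n\langle\lambda,z_n\rangle\le\langle\lambda,c\rangle+\delta,$$

so $\ell<\infty$. Applying this to the tails of $N$ and letting $\delta\to0$, we obtain $\limsup_n\langle\lambda,z_n\rangle\le\ell$. Thus $\{\langle\lambda,z_n\rangle\}$ converges in $\mathbb R$ for each $\lambda\in K^\oplus$.

By (3.3), choose $c_j\in\operatorname{co}\{z_n:n\ge j\}$ with $\limsup_np(z_n-c_j)<1/j$. Put $r_j:=\limsup_n|z_n-c_j|_K\in[0,\infty]$, and take $n_j\ge j$ such that

$$p(z_{n_j}-c_j)<\frac1j\quad\text{and}\quad|z_{n_j}-c_j|_K\ge\min\{r_j,1\}-\frac1j.$$

By the preceding paragraph, $\langle\lambda,z_{n_j}-c_j\rangle\to0$ for each $\lambda\in K^\oplus$. Lemma 3.1 now gives $r_j\to0$, which proves the assertion. $\square$

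For $K=\{0\}$, the next theorem is the Banach space form of Namioka's theorem [13]. The use of nested open sets and a cluster point follows the game proofs of that result (cf. [5]).

**Theorem 3.1.** *Suppose that $K$ has the PSP. Let $T$ be Čech-complete and let $g:T\to Z$ be star lower semicontinuous. Then $g$ is $K$-continuous at each point of a dense $G_\delta$ subset of $T$.*

*Proof.* Since $T$ is a Baire space, it suffices to show that, for each $\epsilon>0$, the union of all open sets $V$ with $\operatorname{diam}_Kg(V)\le\epsilon$ is dense. Suppose instead that there is a nonempty open set $V_0$ such that

$$\operatorname{diam}_Kg(V)>\epsilon\quad\text{for each nonempty open }V\subseteq V_0.\tag{3.4}$$

Write $T=\bigcap_nG_n$, where each $G_n$ is open in a compact space $\widehat T$.

We choose nonempty open sets $V_n\subseteq T$, points $t_n\in V_n$ and vectors $z_n:=g(t_n)$ inductively. Let $C_n$ be the finite set of convex combinations of $z_1,\dots,z_{n-1}$ whose coefficients are multiples of $1/n!$, with $C_1=\emptyset$. By (2.2), the functions $p(g(\cdot)-c)$, $c\in C_n$, have a common point of continuity in $V_{n-1}$. Hence we can choose $V_n$ so that:

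(a) the closure of $V_n$ in $T$ lies in $V_{n-1}$, and its closure in $\widehat T$ lies in $G_n$;

(b) $p(g(\cdot)-c)$ oscillates by less than $1/n$ on $V_n$ for each $c\in C_n$.

Take any $t_1\in V_1$. For $n\ge2$, use (3.4) to choose $t_n\in V_n$ with

$$|z_n-z_{n-1}|_K>\epsilon/2.\tag{3.5}$$

Let $N\subseteq\mathbb N$ be infinite, and let $t^N$ be a cluster point of $\{t_n\}_{n\in N}$ in $\widehat T$. By (a), $t^N\in T$ and $t^N\in V_n$ for all $n$. Put $z^N:=g(t^N)$. Star lower semicontinuity gives (3.1). Each $c\in\operatorname{co}_{\mathbb Q}\{z_n:n\in\mathbb N\}$ lies in $C_n$ for all large $n$, so (b) gives (3.2). Now Lemma 3.2 contradicts (3.5). $\square$

On metric spaces no completeness is needed. The following result was proved by Srivatsa [16] for $K=\{0\}$. Attaching countable sets of values to a $\sigma$-discrete base is a familiar device in that case. Here the values must be chosen so that Lemma 3.2 applies.

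**Theorem 3.2.** *Suppose that $K$ has the PSP. Let $T$ be a metric space and let $g:T\to Z$ be star lower semicontinuous. Then $g$ is $K$-Baire one.*

*Proof.* Let $\mathcal B=\bigcup_n\mathcal B_n$ be a base of nonempty open sets, with each $\mathcal B_n$ discrete. For $\mathbf c=(c_1,\dots,c_m)\in Z^m$, define $\Phi_{\mathbf c}:T\to\mathbb R^{2m}$ by

$$\Phi_{\mathbf c}(s):=\big(p(g(s)-c_i),\ |g(s)-c_i|_K\big)_{i\le m}.$$

For $B\in\mathcal B$, fix a countable set $Q(B,\mathbf c)\subseteq B$ whose image under $\Phi_{\mathbf c}$ is dense in $\Phi_{\mathbf c}(B)$.

For a nonempty finite $F\subseteq\mathcal B$, put $U_F:=\bigcap_{B\in F}B$. Let $Z_F$ be the smallest $\mathbb Q$-linear subspace of $Z$ that contains $g(Q(B,\mathbf c))$ whenever $B\in F$ and $\mathbf c$ is a finite tuple in $Z_F$. This set is countable and increases with $F$. Each $t\in T$ lies in only countably many members of $\mathcal B$. Therefore

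$$Z_t:=\bigcup\{Z_F:t\in U_F\}$$

is a countable $\mathbb Q$-linear subspace. It contains $g(Q(B,\mathbf c))$ whenever $t\in B$ and $\mathbf c$ is a tuple in $Z_t$. We claim that

$$\inf_{c\in Z_t}|g(t)-c|_K=0\quad\text{for each }t\in T.\tag{3.6}$$

To see this, enumerate $Z_t=\{c_1,c_2,\dots\}$ and take $B_n\in\mathcal B$ containing $t$ with diameters tending to $0$. With $\mathbf c_n:=(c_1,\dots,c_n)$, choose $t_n\in Q(B_n,\mathbf c_n)$ such that $\|\Phi_{\mathbf c_n}(t_n)-\Phi_{\mathbf c_n}(t)\|_\infty<1/n$. Then $t_n\to t$ and $z_n:=g(t_n)\in Z_t$. Moreover,

$$p(z_n-c)\to p(g(t)-c)\quad\text{and}\quad|z_n-c|_K\to|g(t)-c|_K\quad\text{for each }c\in Z_t.\tag{3.7}$$

Thus Lemma 3.2 applies with $z^N=g(t)$ for all $N$, and $\{z_n\}$ is Cauchy. By (3.7), $|g(t)-z_m|_K=\lim_n|z_n-z_m|_K$, which tends to $0$ as $m\to\infty$. This proves (3.6).

Now consider the sets

$$A(F,c,j):=\{s\in\overline{U_F}:p(g(s)-c)\le1/j\},\qquad c\in Z_F,\ j\in\mathbb N.$$

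They are closed by (2.2), and they form a $\sigma$-discrete family. Indeed, for fixed $n_1,\dots,n_r$, the closures of the sets $B_1\cap\dots\cap B_r$ with $B_i\in\mathcal B_{n_i}$ form a discrete family. It remains only to fix $j$ and the position of $c$ in an enumeration of $Z_F$.

Let $t\in T$. By (3.6), choose $F_j$ and $e_j\in Z_{F_j}$ with $t\in U_{F_j}$ and $|g(t)-e_j|_K\le1/j$. Enlarging $F_j$, we may assume that $U_{F_j}$ has diameter at most $1/j$. Then $t\in A_j:=A(F_j,e_j,j)$. For any choice of $s_j\in A_j$ we have $s_j\to t$ and $p(g(s_j)-g(t))\le2/j$. Hence $|g(s_j)-g(t)|_K\to0$ by Lemma 3.1, and so $\operatorname{diam}_Kg(A_j)\to0$.

Consequently, for each $\epsilon>0$, the members $A$ of our family with $\operatorname{diam}_Kg(A)\le\epsilon$ cover $T$. Lemma 2.1 completes the proof. $\square$

## 4 Nowhere Lower Semicontinuous Maps

Let $P$ denote the set of Borel probability measures on $[0,1]$, with its compact metrizable $w^*$-topology.

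**Proposition 4.1.** *Suppose that $K$ does not have the PSP. Then the following assertions hold:*

(i) *There is a star lower semicontinuous map $g:[0,1]\to-K$ that is $K$-lower semicontinuous at no point.*

(ii) *If $K$ is normal, then each infinite dimensional Banach space $X$ contains a nonempty compact convex set $D$ with a bounded, affine, star lower semicontinuous map $g:D\to-K$ such that*

$$\limsup_{D\ni y\to x}p(g(x)-g(y))\ge\frac12\quad\text{for each }x\in D.\tag{4.1}$$

*Proof.* After passing to a subsequence and scaling, we have $k_n\in K$ and $\lambda_n\in M$ with

$$\langle\lambda_n,k_n\rangle\ge1,\qquad\langle\lambda,k_n\rangle\to0\quad\text{for each }\lambda\in K^\oplus.$$

Let $\lambda_\infty\in M$ be a $w^*$-cluster point of $\{\lambda_n\}$. Discarding finitely many terms, we may assume that $\langle\lambda_\infty,k_n\rangle\le1/2$ for all $n$.

If $K$ is normal, then $\{k_n\}$ is weakly null, hence bounded, and we put $P_0:=P$. Otherwise let $P_0$ be the set of Dirac measures.

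Choose pairwise disjoint finite sets $F_n\subseteq[0,1]$ and Borel maps $\pi_n:[0,1]\to F_n$ with $|\pi_n(t)-t|\le1/n$ for all $t$. Define

$$G(\mu):=-\sum_{n=1}^\infty\mu(F_n)k_n\quad\text{for each }\mu\in P_0.$$

The series converges absolutely, and $G(\mu)\in-K$.

Let $\lambda\in K^\oplus$. Each function $\mu\mapsto-\langle\lambda,k_n\rangle\mu(F_n)$ is lower semicontinuous because $F_n$ is closed. Their sum converges uniformly, since $\sum_n\mu(F_n)\le1$ and $\langle\lambda,k_n\rangle\to0$. Thus $G$ is star lower semicontinuous.

Let $\mu\in P_0$, and let $\mu_n$ be the image of $\mu$ under $\pi_n$. Then $\mu_n\in P_0$, $\mu_n\to\mu$ and $G(\mu_n)=-k_n$. Hence

$$\limsup_np(G(\mu)-G(\mu_n))\ge1+\limsup_n\langle\lambda_n,G(\mu)\rangle\ge1+\langle\lambda_\infty,G(\mu)\rangle\ge\frac12.$$

If $\mu$ is a Dirac measure, so is each $\mu_n$. Restricting $G$ to the Dirac measures therefore proves (i).

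For (ii), take a biorthogonal system $\{(x_j,x_j^*)\}_{j\ge0}$ in $X\times X^*$ with $\|x_j\|=1$, and define

$$J\mu:=\sum_{j=0}^\infty2^{-j}\Big(\int_0^1t^j\,d\mu(t)\Big)x_j.$$

The map $J:P\to X$ is affine and continuous. It is injective because a measure on $[0,1]$ is determined by its moments. So $J$ is a homeomorphism onto $D:=J(P)$, and $g:=G\circ J^{-1}$ has the required properties. $\square$

**Theorem 4.1.** *The following statements are equivalent:*

(i) *$K$ has the PSP.*

(ii) *Each star lower semicontinuous map from a metric space into $Z$ is $K$-Baire one.*

(iii) *Each star lower semicontinuous map from a Čech-complete space into $Z$ is $K$-continuous at the points of a dense $G_\delta$ set.*

(iv) *Each star lower semicontinuous map from $[0,1]$ into $Z$ is $K$-lower semicontinuous at some point.*

*If $K$ is normal and $X$ is a given infinite dimensional Banach space, they are also equivalent to each of the following:*

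(v) *Each $K$-convex star lower semicontinuous map from a closed convex set $D\subseteq X$ into $Z$ is norm continuous at the points of a dense $G_\delta$ subset of $D$.*

(vi) *Each affine star lower semicontinuous map from a nonempty compact convex subset of $X$ into $Z$ is $K$-lower semicontinuous at some point.*

*Proof.* Theorems 3.2 and 3.1 give (i)$\Rightarrow$(ii) and (i)$\Rightarrow$(iii). Each of (ii) and (iii) implies (iv), and (iv)$\Rightarrow$(i) follows from Proposition 4.1(i). For normal $K$, the implications (iii)$\Rightarrow$(v)$\Rightarrow$(vi) are immediate, and (vi)$\Rightarrow$(i) follows from Proposition 4.1(ii). $\square$

## 5 Conditions on the Domain

In this section $D$ is a nonempty metrizable compact convex subset of a locally convex space $X$. Let $A(D)$ be the separable Banach space of continuous affine functions on $D$, with the supremum norm. Define

$$\rho(x,y):=\min\{\delta\ge0:x-y\in\delta(D-D)\}\quad\text{for }x,y\in D.$$

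Since $D-D$ is compact, convex and symmetric, $\rho$ is a metric whose closed balls are closed in $D$. Topological terms refer to the topology of $X$ unless $\rho$ is mentioned.

**Lemma 5.1.** *Let $g:D\to Z$ be $K$-convex and star lower semicontinuous. If $\rho(x_n,x)\to0$, then $p(g(x)-g(x_n))\to0$.*

*Proof.* By a subsequence argument, we may assume that $x_n-x=\delta_n(a_n-b_n)$ with $a_n,b_n\in D$ and $0\le\delta_n\le4^{-n}$. For $\xi$ in the closed unit ball of $l^\infty$, put

$$w(\xi):=\sum_{n=1}^\infty2^{-n-1}\big((1+\xi_n)a_n+(1-\xi_n)b_n\big)\in D,\qquad w_0:=w(0).$$

The map $w$ is affine. It is continuous because $w(\xi)-w(\xi')\in\|\xi-\xi'\|_\infty(D-D)$. For $u\in[0,1]$, define

$$x^u:=(1-u)x+uw_0,\qquad k_u:=(1-u)g(x)+ug(w_0)-g(x^u)\in K.$$

Fix $u\in(0,1)$, and let $G(\xi):=g((1-u)x+uw(\xi))-g(x^u)$. The function $p\circ G$ is finite, convex and lower semicontinuous on the ball. Hence it is continuous at $0$ (cf. [19, Theorem 2.2.20]), where it vanishes. By $K$-convexity, $-G(\xi)\le_KG(-\xi)$. Therefore $p(-G(\xi))\to0$ as $\xi\to0$.

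Let $y_n:=(1-u)x_n+uw_0$. Let $\xi^n$ have $n$-th coordinate $2^{n+1}\delta_n(1-u)/u$ and all other coordinates zero. Then $\xi^n\to0$, and $y_n=(1-u)x+uw(\xi^n)$ for large $n$. Hence $p(g(x^u)-g(y_n))\to0$. Using $K$-convexity again,

$$(1-u)(g(x)-g(x_n))\le_Kk_u+g(x^u)-g(y_n).$$

Consequently,

$$\limsup_np(g(x)-g(x_n))\le\max_{\lambda\in M}\frac{\langle\lambda,k_u\rangle}{1-u}.\tag{5.1}$$

For $\lambda\in M$, the function $u\mapsto\langle\lambda,k_u\rangle$ is nonnegative, concave and upper semicontinuous on $[0,1]$, and it vanishes at both ends. Thus $\langle\lambda,k_u\rangle/(1-u)$ decreases to $0$ as $u\downarrow0$. By Dini's theorem on the $w^*$-compact set $M$, the right hand side of (5.1) tends to $0$. $\square$

**Proposition 5.1.** *Suppose that $(D,\rho)$ is separable. Then, for any $Z$ and $K$, each $K$-convex star lower semicontinuous map $g:D\to Z$ is $K$-Baire one.*

*Proof.* Fix $\epsilon>0$. By Lemma 5.1, $D$ is the union of the sets

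$$D_m:=\{x\in D:p(g(x)-g(y))\le\epsilon\text{ whenever }y\in D,\ \rho(x,y)\le1/m\}.$$

Let $N_m$ be a countable $\rho$-dense subset of $D_m$. For $v\in N_m$, the set

$$A_{m,v}:=\{y\in D:\rho(y,v)\le1/m,\ p(g(y)-g(v))\le\epsilon\}$$

is closed by (2.2). Since $v\in D_m$, we have $|g(y)-g(v)|_K\le\epsilon$ on $A_{m,v}$.

If $x\in D_m$ and $v\in N_m$ satisfy $\rho(x,v)\le1/m$, then $x\in A_{m,v}$. So these countably many sets cover $D$, and Lemma 2.1 applies. $\square$

For the converse we need two known results. Let $2^{<\mathbb N}$ be the tree of finite $0$–$1$ sequences. For $\sigma\in2^{\mathbb N}$, let $\sigma|n$ be its initial segment of length $n$. The first result is due to Argyros, Dodos and Kanellopoulos [1, 2], building on Todorčević [17]. The second is due to Lazar and Lindenstrauss [11].

Fact 5.1. Let $E$ be a separable Banach space that contains no copy of $l^1$ and has nonseparable dual. Then there is a bounded family $\{d_s:s\in2^{<\mathbb N}\}\subseteq E$ such that:

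(a) $d_{s_n}\to0$ weakly whenever the nodes $s_n$ are pairwise incomparable;

(b) for uncountably many $\sigma\in2^{\mathbb N}$, the sequence $\{d_{\sigma|n}\}$ is $w^*$-convergent to a nonzero element of $E^{**}$.

Fact 5.2. A separable Banach space whose dual is a nonseparable $L^1$-space contains an isometric copy of $C(2^{\mathbb N})$.

**Theorem 5.1.** *Consider the following statements:*

(i) *$(D,\rho)$ is separable.*

(ii) *For any $Z$ and $K$, each $K$-convex star lower semicontinuous map $g:D\to Z$ is $K$-Baire one.*

(iii) *Whenever $Z=C(\Omega)$ with $\Omega$ compact metric, $K$ is its positive cone, and $g:D\to Z$ is $K$-convex and star lower semicontinuous, the restriction of $g$ to each nonempty closed set is $K$-lower semicontinuous at some point.*

*Then* (i)$\Rightarrow$(ii)$\Rightarrow$(iii). *If $A(D)$ contains no copy of $l^1$, or if $D$ is a Choquet simplex, then the three statements are equivalent.*

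*Proof.* Proposition 5.1 gives (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) holds because closed subsets of $D$ are Baire spaces.

Now assume one of the two additional hypotheses, and suppose that (i) fails. If $x,y\in D$ and $x-y\notin\delta(D-D)$, then separation and rescaling give $a\in A(D)$ with range $[-1,1]$ and $a(x)-a(y)>2\delta$. So the evaluations at $x$ and $y$ are at distance at least $2\rho(x,y)$ in $A(D)^*$. Thus $A(D)^*$ is nonseparable.

It follows that $A(D)$ contains a bounded family $\{d_s\}$ satisfying (a) and (b). In the first case this is Fact 5.1. In the second case $A(D)^*$ is an $L^1$-space. We then apply Fact 5.2 and take for $d_s$ the image of the characteristic function of $\{\sigma:\sigma\text{ extends }s\}$.

A bounded sequence in $A(D)$ that tends to zero pointwise is weakly null, by dominated convergence. So for each $\sigma$ as in (b) there is $y_\sigma\in D$ with $\lim_nd_{\sigma|n}(y_\sigma)\ne0$. Changing the sign of the whole family if necessary, we find $\epsilon>0$, $m\in\mathbb N$ and an uncountable set $\Sigma\subseteq2^{\mathbb N}$ such that the functions

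$$h_\sigma:=\sup_{n\ge m}d_{\sigma|n},\qquad\sigma\in2^{\mathbb N},$$

satisfy

$$h_\sigma(y_\sigma)\le-\epsilon\quad\text{for each }\sigma\in\Sigma.\tag{5.2}$$

These functions are convex, lower semicontinuous and uniformly bounded on $D$. We claim that, for each $y\in D$,

$$\tau_k\to\sigma,\ \ \tau_k\ne\sigma\quad\Longrightarrow\quad h_{\tau_k}(y)\to\max\{h_\sigma(y),0\}.\tag{5.3}$$

Let $\ell_k$ be the length of the longest common initial segment of $\tau_k$ and $\sigma$. Then $\ell_k\to\infty$, and for large $k$,

$$h_{\tau_k}(y)=\max\Big\{\max_{m\le n\le\ell_k}d_{\sigma|n}(y),\ \sup_{n>\ell_k}d_{\tau_k|n}(y)\Big\}.$$

The first term tends to $h_\sigma(y)$. Along any subsequence with $\ell_k$ strictly increasing, nodes $\tau_k|n_k$ with $n_k>\ell_k$ are pairwise incomparable. Hence (a) gives $\sup_{n>\ell_k}|d_{\tau_k|n}(y)|\to0$, and (5.3) follows.

The set $\{(\sigma,y_\sigma):\sigma\in\Sigma\}$ is an uncountable subset of a separable metric space. It therefore contains a countably infinite subset $\{(\sigma_n,y_n):n\in\mathbb N\}$ without isolated points, where the $\sigma_n$ are distinct. Let

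$$\Omega:=(2^{\mathbb N}\times\{0\})\cup\{(\sigma_n,1/n):n\in\mathbb N\},$$

which is a compact subset of $2^{\mathbb N}\times[0,1]$. For $y\in D$, define

$$g(y)(\sigma,0):=\max\{h_\sigma(y),0\},\qquad g(y)(\sigma_n,1/n):=h_{\sigma_n}(y).$$

By (5.3), $g(y)\in C(\Omega)$. Each function $y\mapsto g(y)(\omega)$ is convex and lower semicontinuous, and $g$ is bounded. So $g$ is $K$-convex. It is star lower semicontinuous by Fatou's lemma, since $D$ is metrizable and $K^\oplus$ consists of the finite positive measures on $\Omega$.

Let $H$ be the closure of $\{y_n:n\in\mathbb N\}$, and let $y\in H$. Since there are no isolated pairs, we can choose $n_1<n_2<\cdots$ with $y_{n_k}\to y$. We may also assume that $\{\sigma_{n_k}\}$ converges. By (5.2) and (5.3),

$$\liminf_kp(g(y)-g(y_{n_k}))\ge\liminf_k\big(h_{\sigma_{n_k}}(y)-h_{\sigma_{n_k}}(y_{n_k})\big)\ge\epsilon.$$

Thus $g|_H$ is nowhere $K$-lower semicontinuous, and (iii) fails. $\square$

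## 6 Applications to Conic Programming

We now use the conventions of [12]. Let $X$ be a locally convex space and let $g:X\to Z\cup\{\infty\}$ be $K$-convex, with $\operatorname{dom}g:=g^{-1}(Z)\ne\emptyset$. For $\lambda\in K^\oplus$, the function $\lambda g$ equals $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}g$ and $+\infty$ elsewhere. In particular, $0g$ is the indicator function of $\operatorname{dom}g$. So $\operatorname{dom}g$ is closed if every $\lambda g$ is lower semicontinuous.

At a point of $\operatorname{dom}g$, the $K$-lower semicontinuity in [12, Definition 6.2] is that of Definition 2.1 for $g|_{\operatorname{dom}g}$. Outside a closed domain it holds automatically. The following is thus a generic converse of [12, Proposition 6.1].

**Corollary 6.1.** *Suppose that $\lambda g$ is lower semicontinuous for each $\lambda\in K^\oplus$, and let $D:=\operatorname{dom}g$. Assume one of the following conditions:*

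(i) *$K$ has the PSP, and either $X$ is a Fréchet space or $D$ is compact.*

(ii) *$X$ is a Banach space, and $D$ is weakly compact and separable for the gauge of $D-D$.*

*Then $g|_D$ is $K$-continuous, and hence $g$ is $K$-lower semicontinuous, at each point of a dense $G_\delta$ subset of $D$.*

*Proof.* Under (i), $D$ is Čech-complete and Theorem 3.1 applies.

Under (ii), $D$ is norm separable and weakly compact, so its weak topology is metrizable. Each $\lambda g$ is convex, hence weakly lower semicontinuous. By Proposition 5.1, $g|_D$ is $K$-Baire one for the weak topology, and therefore for the norm topology. The conclusion follows because $D$ is complete in the norm. $\square$

**Remark 6.1.** The unit ball of $L^2[0,1]$, regarded as a subset of $L^1[0,1]$, satisfies (ii). Hence [12, Example 6.2] cannot be made to fail at every point while keeping either its cone $\{0\}$ or its domain, whatever Banach space is used as the range.

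Recall from [12, Definition 6.1] that the condition $(\mathbf C^*)$ holds if $\{\lambda g:\lambda\in K^\oplus\}$ has the conical epigraph hull property, that is,

$$\operatorname{epi}\sigma_S=\operatorname{cone}\bigcup_{\lambda\in K^\oplus}\operatorname{epi}(\lambda g)^*,\tag{6.1}$$

where $\sigma_S$ is the support function of $S:=g^{-1}(-K)$. Our last result shows that this constraint qualification does not rule out failure at every point.

**Corollary 6.2.** *Let $X$ be an infinite dimensional Banach space and let $K$ be normal. Then the following statements are equivalent:*

(i) *$K$ contains a weakly null sequence of unit vectors.*

(ii) *There is a $K$-convex map $g:X\to Z\cup\{\infty\}$ with nonempty compact domain such that each $\lambda g$, $\lambda\in K^\oplus$, is lower semicontinuous, $(\mathbf C^*)$ holds, and $g$ is $K$-lower semicontinuous at no point of $\operatorname{dom}g$.*

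*Proof.* Since $K$ is normal, (i) means that the PSP fails. So (ii)$\Rightarrow$(i) follows from Corollary 6.1.

Conversely, take $D$ and $g$ from Proposition 4.1(ii), and extend $g$ by $\infty$ outside $D$. Only (6.1) remains to be checked. Since $g(D)\subseteq-K$, we have $S=D$ and $\sigma_S=(0g)^*$. This gives the inclusion $\subseteq$ in (6.1). For the reverse inclusion, note that $\lambda g\le0g$ for each $\lambda\in K^\oplus$. Hence $\operatorname{epi}(\lambda g)^*$ is contained in the convex cone $\operatorname{epi}\sigma_S$. $\square$
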